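# Deconvolution for the Wasserstein Metric in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Caillerie, Chazal, Dedecker and Michel [3] estimate a compactly supported measure on $\mathbb R^d$ from $n$ noisy observations. Their $W_2^2$ risk is $O(1/\log n)$ for Gaussian noise and $O(n^{-2/(5d+4)})$ for Laplace noise, the dimension and the noise being fixed. We let both vary, and assume only that the support has dimension at most $k$ in the sense of Assouad, which is no restriction if $k=d$. For Gaussian noise of level $\sigma$, we find the minimax $W_p^p$ risk, $1\le p<k+2$, up to constants independent of $n$, $d$ and $\sigma$ (a logarithmic gap remains when $d=k=2p$). For fixed $\sigma$, the $W_2^2$ risk is of order $\min\{1,(d/n)^{1/(k+2)}+(\log\log n/\log n)^2\}$. This rate can be achieved under any known noise with bounded fourth moments. For Laplace noise, an exponent of order $1/d$ is unavoidable even when $k=1$, but the rate levels off at $\exp(-(\log n)^{1/2+o(1)})$ when $d$ reaches $\sqrt{\log n}$.

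**Key-words:** Deconvolution, Wasserstein distance, minimax rates, intrinsic dimension, geometric inference

## 1 Introduction

Geometric inference is often applied to data with many coordinates which, up to noise, lie on a shape of small dimension. One way to recover the shape is to estimate the distribution $\mu$ that it carries, for the Wasserstein distance
$$W_p(\mu,\nu)=\inf\{(\mathbb E|X-X'|^p)^{1/p}:\ X\sim\mu,\ X'\sim\nu\}.$$
Indeed, the distance to a measure of [5] satisfies $\|\mathrm d_{\mu,m_0}-\mathrm d_{\nu,m_0}\|_\infty\le m_0^{-1/2}W_2(\mu,\nu)$, and its sublevel sets carry topological information on the support. With this motivation, [3] bound the $W_2^2$ risk of a kernel deconvolution estimator. Their noise is symmetric, has six moments and a positive Fourier transform, and has independent coordinates up to a linear map.

Most later work keeps $d$ fixed. For Gaussian noise, [7] prove that $(\log n)^{-p/2}$ is the minimax $W_p^p$ rate over moment classes. On a bounded interval, [21] obtain the faster minimax $W_1$ rate $\log\log n/\log n$. Rates of this type appear in [4] in fixed dimension, for unknown noise and under structural assumptions on the signal. On the line, [10] let the noise level vanish and find the $W_1$ rate over moment classes, up to logarithms in some ranges. Ordinary smooth errors are studied in [6], [16] and [17].

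The closest result in high dimension is that of [8]. If $\mu$ has a bounded number $K$ of atoms and the noise is standard Gaussian, the minimax $W_1$ rate is $\min\{1,(d/n)^{1/4}\}+n^{-1/(4K-2)}$. Their estimator projects the data on principal components and then deconvolves.

The aim of this paper is to treat arbitrary measures on $k$-dimensional sets, uniformly in the sample size, the ambient dimension and, in the Gaussian case, the noise level. The support need not be smooth or close to a subspace, and no density is assumed. The main tool is a smoothing inequality in which the ambient dimension does not appear. We combine it with a localized form of the projection step of [8]. Our estimators use the parameters of the class and involve exhaustive searches, so they are not meant for computation.

Section 2 states the results, proves the upper bounds and gives examples. Section 3 proves the lower bounds.

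## 2 Deconvolution for the Wasserstein metric in any dimension

We write $|x|$ for the Euclidean norm, $B(x,R)$ for closed balls and $\|M\|$ for the operator norm. The Fourier transform of $\nu$ is $\nu^*(\omega)=\int e^{i\langle\omega,x\rangle}\nu(dx)$, and $\|f\|_T=\sup_{|\omega|\le T}|f(\omega)|$. A set is *$r$-separated* if its points are at mutual distances greater than $r$. An *$r$-net* of $S$ is a maximal $r$-separated subset; every point of $S$ is within $r$ of it.

### 2.1 The convolution model and its minimax rates

We observe $Y_i=X_i+\varepsilon_i$ for $1\le i\le n$, with $n\geq16$. The $X_i$ have law $\mu$, the $\varepsilon_i$ have a known law $\mu_\varepsilon$, and all these variables are independent.

**Definition 1.** A nonempty compact set $S\subset\mathbb R^d$ is a *$(k,A)$-set* if, for all $0<r\le R$, every $r$-separated subset of $S$ has at most $A(R/r)^k$ points in any ball of radius $R$.

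Compact $k$-dimensional submanifolds, Ahlfors $k$-regular sets and their finite unions are examples. Every nonempty compact subset of $\mathbb R^d$ is a $(d,3^d)$-set.

Fix real numbers $k\ge1$, $p\geq1$ and $A\ge A_0(k)$, where $A_0(k)\geq 3^k$ is large enough for the examples of Section 3. Let $d\ge k$. Let $\mathcal M$ be the class of probability measures supported by some $(k,A)$-set contained in $B(0,1)$, and let
$$\mathcal R=\inf_{\hat\mu_n}\ \sup_{\mu\in\mathcal M}\ \mathbb E\,W_p^p(\hat\mu_n,\mu).$$
Throughout, $c$ and $C$ are positive constants which depend only on $k,A,p$, and on $\beta$ in Theorems 2 and 3. **They do not depend on $n$, $d$ or $\sigma$.**

Let $e_n=n^{-1/2}$ if $k<2p$, $e_n=n^{-1/2}\log n$ if $k=2p$, and $e_n=n^{-p/k}$ if $k>2p$. For $\sigma>0$ put
$$\bar\sigma=\min(\sigma,1),\qquad m=n\bar\sigma^k,\qquad\Lambda=\log(e+m),\qquad v=\sigma\sqrt\Lambda,$$
$$\rho_1=\Big(\frac{\sigma^2d}{n}\Big)^{\frac1{k+2}},\qquad\rho_2=\Big(\frac{\sigma^4\bar\sigma^kd}{n}\Big)^{\frac1{2k+4}},\qquad\rho_3=\frac{\log(1+v)}{\Lambda}.$$

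**Theorem 1.** *Let $p<k+2$ and $\mu_\varepsilon=N(0,\sigma^2I_d)$. For all $n,d,\sigma$,*
$$c\min\{1,\ e_n+(\rho_1+\rho_2+\rho_3)^p\}\le\mathcal R\le C\min\{1,\ e_n+(\rho_1+\rho_2+\rho_3)^p\},$$
*except that for $d=k=2p$ the lower bound is asserted with $n^{-1/2}$ in place of $e_n$.*

**Theorem 2.** *Let $p<k+2$, and let $\mu_\varepsilon$ be any law such that $\mathbb E\langle u,\varepsilon_1\rangle^4\le\beta$ for all unit vectors $u$. Then*
$$\mathcal R\le C\Big(\Big(\frac dn\Big)^{\frac1{2k+4}}+\frac{\log\log n}{\log n}\Big)^p.$$

**Theorem 3.** *Let $\mu_\varepsilon^*(\omega)=\prod_{l\le d}(1+\omega_l^2)^{-\beta_l}$, with integers $1\le\beta_l\le\beta$. Then*
$$\mathcal R\ge c\exp\Big\{-C\Big(\frac{\log n}d+\sqrt{\log n}\Big)\Big\}.$$
*If moreover $d\le\exp((\log n)^{1/3})$, then*
$$\mathcal R\le C\exp\Big\{-c\Big(\frac{\log n}d+\sqrt{\frac{\log n}{\log\log(16d)}}\Big)\Big\}.$$

### 2.2 A general smoothing inequality

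Projections do not preserve $(k,A)$-sets, so we need an inequality for measures that are only close to such a set. Define
$$\mathcal J_R(\nu)=\inf_S\int\operatorname{dist}(x,S)^p\,\nu(dx),$$
where $S$ ranges over the $(k,A+1)$-sets contained in $B(0,R)$.

**Proposition 1.** *For probability measures $\nu,\nu'$ on $\mathbb R^d$ with finite $p$-th moments, and all $R,T>0$,*
$$W_p^p(\nu,\nu')\le C\big[T^{-p}+\mathcal J_R(\nu)+\mathcal J_R(\nu')+R^p(1+RT)^C\|\nu^*-\nu'^*\|_T\big].\tag{1}$$

**Remark 1.** Inequalities of this kind are usually obtained by convolution with a kernel; see [2], [3], and [22] for a multiscale version. Passing to Fourier transforms then costs a power of $T$ which grows with $d$. We replace convolution by a randomized nearest neighbour search, modelled on the navigating nets of [11], whose transition probabilities are band-limited.

**Proof of Proposition 1.** Let $S$ be the union of two $(k,A+1)$-sets in $B(0,R)$. Put $b=\lceil2(A+1)8^k\rceil$, $h=60\sqrt b/T$ and $s_j=2^jh$. Let $J\ge0$ be the first index with $s_J\ge2R$, so that $2^J\le1+RT$. Let $N_j$ be an $s_j$-net of $S$. The net $N_J$ is a single point $z_J$.

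Fix smooth nonnegative functions $\chi_1,\dots,\chi_b$ on $\mathbb R^b$, with sum one and constant outside a compact set, such that
$$y\in[-197,197]^b\ \text{ and }\ \chi_l(y)>0\quad\Longrightarrow\quad y_l\le\min_iy_i+1.$$
To get them, take a partition of unity subordinate to the open sets $\{y_l<\min_i y_i+1\}$, multiply $\chi_2,\dots,\chi_b$ by a cutoff, and adjust $\chi_1$. Each $\chi_l$ is the Fourier transform of a complex measure of total variation at most some $C_0=C_0(b)$.

Let $\eta_0,\eta_1,\dots$ be i.i.d. vectors in $\mathbb R^b$, with moments of all orders and a characteristic function supported in $B(0,1)$. The normalized square of a suitable band-limited Schwartz function is such a density.

*The search.* Given $x\in\mathbb R^d$, we draw $z_j\in N_j$ for $j=J-1,\dots,0$. The set $N_j\cap B(z_{j+1},8s_j)$ is nonempty and has at most $b$ points. List them, with repetitions, as $w_1,\dots,w_b$, and put
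$$L_l(x)=s_j^{-2}\big(|x-w_l|^2-|x-z_{j+1}|^2\big).$$
Choose the index $l$ with probability $\chi_l(L(x)+2^{-j/2}\eta_j)$, and set $z_j=w_l$. Let $Q(x,\cdot)$ be the law of $z_0$.

*Its accuracy.* Let $t=\operatorname{dist}(x,S)$. Suppose that $t\le s_j$, $|\eta_j|\le2^{j/2}$ and $|x-z_{j+1}|\le3s_{j+1}$. Some point of $N_j$ is within $2s_j$ of $x$, and it is one of the $w_l$. Moreover $|L_l(x)|\le196$ for all $l$. The chosen index therefore minimizes $L_l(x)$ up to $3$. Hence $|x-z_j|^2\le7s_j^2$, and $|x-z_j|\le3s_j$.

If $t>s_J$, then $|x-z_0|\le t+2R\le2t$. Otherwise $|x-z_J|\le2s_J$ and the induction starts. Let $j^*$ be the largest $j<J$ with $|\eta_j|>2^{j/2}$, or $-1$ if there is none. Let $j$ be the first index greater than $j^*$ with $s_j\ge t$. Then $|x-z_j|\le3s_j$, and in all cases $|z_j-z_0|\le8\sum_{i<j}s_i\le8s_j$. Thus $|x-z_0|\le11\max(s_{j^*+1},2t)$. Since $\sum_j2^{jp}\,\mathbb P(|\eta_j|>2^{j/2})<\infty$,
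$$\int|x-z|^p\,Q(x,dz)\le C\big(h^p+\operatorname{dist}(x,S)^p\big).\tag{2}$$

*Its spectrum.* The probability of a given sequence of indices is a product of $J$ functions $x\mapsto\mathbb E\chi_l(L(x)+2^{-j/2}\eta_j)$. The map $L$ is affine, with a linear part of norm at most $16\sqrt b/s_j$. So the factor of level $j$ is the Fourier transform of a measure of total variation at most $C_0$, supported in the ball of radius $16\sqrt b\,2^{-j/2}/h$. These radii add up to at most $T$. There are $b^J$ sequences, hence
$$\sum_{z\in N_0}|\nu Q(\{z\})-\nu'Q(\{z\})|\le(bC_0)^J\|\nu^*-\nu'^*\|_T.$$
This gives $W_p^p(\nu Q,\nu'Q)\le(2R)^p(1+RT)^C\|\nu^*-\nu'^*\|_T$. Inequality (2) bounds $W_p^p(\nu,\nu Q)$ and $W_p^p(\nu',\nu'Q)$. We conclude by the triangle inequality and by optimizing over the two sets. □

Under strong noise it is better to use low frequencies only and to extrapolate, as in [15].

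**Corollary 1.** *If $\nu,\nu'$ are supported in $B(0,1)$, then for all $T,T_0>0$,*
$$W_p^p(\nu,\nu')\le C\big[T^{-p}+\mathcal J_1(\nu)+\mathcal J_1(\nu')+(2+2T/T_0)^{13T}\|\nu^*-\nu'^*\|_{T_0}\big].\tag{3}$$

**Proof of Corollary 1.** The case $T<1$ is trivial. Since $(1+T)^C\le C'2^T$, the case $T_0\geq T$ follows from (1). Otherwise let $L=\lceil11T\rceil\le12T$, and let $F(t)=(\nu^*-\nu'^*)(tu)$ for a unit vector $u$. Its Taylor polynomial $P$ of degree $L-1$ satisfies $|F(t)-P(t)|\le2|t|^L/L!$. Chebyshev's inequality for polynomials gives $\sup_{[-T,T]}|P|\le(2T/T_0)^L\sup_{[-T_0,T_0]}|P|$. Hence
$$\|\nu^*-\nu'^*\|_T\le(2T/T_0)^L\|\nu^*-\nu'^*\|_{T_0}+4(2eT/L)^L.$$
The last term is at most $4\cdot2^{-11T}$. Insert this in (1) with $R=1$. □

### 2.3 Deconvolution estimators

Let $z_1,\dots,z_N$ be unknown deterministic points, with empirical measure $\nu$. Suppose that we observe $y_i=z_i+\zeta_i$, where the $\zeta_i$ are i.i.d. with known characteristic function $\varphi$. Put
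$$\Delta(T)=\frac{T\,\|1/\varphi\|_T}{N}\Big(\sum_i\mathbb E|y_i|^2\Big)^{1/2}.$$

**Lemma 1.** *Given $R,T>0$, there is an estimator $\hat\nu$ such that*
$$\mathbb EW_p^p(\hat\nu,\nu)\le C\big[T^{-p}+\mathcal J_R(\nu)+R^p(1+RT)^C\Delta(T)\big].\tag{4}$$
*Given $T,T_0>0$, there is an estimator such that, if all $|z_i|\le1$,*
$$\mathbb EW_p^p(\hat\nu,\nu)\le C\big[T^{-p}+\mathcal J_1(\nu)+(2+2T/T_0)^{13T}\Delta(T_0)\big].\tag{5}$$

**Proof of Lemma 1.** The function $\hat\phi(\omega)=(N\varphi(\omega))^{-1}\sum_je^{i\langle\omega,y_j\rangle}$ has mean $\nu^*(\omega)$. Apply symmetrization and the contraction principle [12, Theorem 4.12] to the 1-Lipschitz functions $\sin$ and $\cos-1$. With independent random signs $\xi_j$, we get
$$\mathbb E\|\hat\phi-\nu^*\|_T\le\frac{8T\|1/\varphi\|_T}N\,\mathbb E\Big|\sum_j\xi_jy_j\Big|\le8\Delta(T).$$
Let $\hat\nu$ minimize $\mathcal J_R(\nu')+R^p(1+RT)^C\|\nu'^*-\hat\phi\|_T$ over $\nu'$, up to $T^{-p}$. The criterion is $W_p$-continuous, so $\hat\nu$ can be chosen measurably in a countable dense set. Comparing its values at $\hat\nu$ and $\nu$, and using (1), gives (4). For (5), use (3) and minimize over measures on $B(0,1)$. □

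The dimension enters $\Delta$ only through $\mathbb E|y_i|^2$, which we shall reduce by a projection. The next lemma controls the projection error.

**Lemma 2.** *Let $\nu$ be a finite measure on a $(k,A)$-set $S$. Let $V$ be a subspace such that $\int\langle u,x\rangle^2\nu(dx)\le\tau$ for all unit vectors $u\perp V$. Then, for all $R,t>0$,*
$$\nu\{x\in S:\ |x|\le R,\ \operatorname{dist}(x,V)>t\}\le CR^k\,\tau\,t^{-k-2}.$$

**Proof of Lemma 2.** The set is empty unless $t<R$, and then it has a $(t/2)$-net with at most $A(2R/t)^k$ points. For $z$ in this net, let $u$ be the direction of its component orthogonal to $V$. Then $\langle u,x\rangle\ge t/2$ on $B(z,t/2)$, so this ball has mass at most $4\tau/t^2$. □

Finally, the empirical measure $\mu_n$ of the unobserved $X_i$ satisfies the standard bound
$$\mathbb EW_p^p(\mu_n,\mu)\le Ce_n.\tag{6}$$
Indeed, composing nearest point maps between $2^{-j}$-nets of the support gives nested partitions $\mathcal Q_j$, $j\le J$, with at most $A2^{jk}$ cells of diameter at most $4\cdot2^{-j}$. For such partitions, [20, Proposition 1] gives
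$$W_p^p(\mu_n,\mu)\le C2^{-Jp}+C\sum_{j\le J}2^{-jp}\sum_{Q\in\mathcal Q_j}|\mu_n(Q)-\mu(Q)|.$$
The inner sum has mean at most $(A2^{jk}/n)^{1/2}$. Take $2^{Jk}$ of order $n$.

### 2.4 Gaussian errors

We prove the upper bound of Theorem 1. The estimator $\delta_0$ gives $\mathcal R\le1$. By (6), it is enough to condition on $X_i=x_i$, where the $x_i$ lie in a $(k,A)$-set $S\subset B(0,1)$, and to estimate $\mu_n$ with risk $Cr^p$, where
$$r=\rho_1+\rho_2+\rho_3.$$

We first split each observation, as in data fission [13]. Draw independent standard Gaussian vectors $\xi_i^1,\xi_i^2,\xi_i^3$, with average $\bar\xi_i$. The three vectors $Y_i+\sqrt3\sigma(\xi_i^j-\bar\xi_i)$ are independent with law $N(x_i,3\sigma^2I_d)$. Replacing $\sigma$ by $\sqrt3\sigma$ changes $r$ by a bounded factor. We may therefore assume that we have three independent samples $(Y_i),(Y_i'),(Y_i'')$, with laws $N(x_i,\sigma^2I_d)$. By convexity of $W_p^p$, the auxiliary randomness can be averaged out at the end.

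The first sample is used to locate each $x_i$ roughly.

**Proposition 2.** *From $(Y_i)$ one can compute points $a_1,\dots,a_n$, taking at most $C\bar\sigma^{-k}$ distinct values, such that for all $t>0$,*
$$\frac1n\sum_i\mathbb P(|x_i-a_i|>t)\le C\big[e^{-ct^2/\bar\sigma^2}+(\rho_1/t)^{k+2}\big].\tag{7}$$

The proof needs an entropy bound with no factor $\log(1/t)$.

**Lemma 3.** *For $0<t<1$ there is a family $\mathcal C_t$ of $t$-separated $(k,A)$-sets in $B(0,1)$, with $\log\#\mathcal C_t\le Cdt^{-k}$, such that every $(k,A)$-set in $B(0,1)$ lies within $4t$ of some member.*

**Proof of Lemma 3.** Fix $2^{-j}$-nets $G_j$ of $B(0,1)$, with $G_0=\{0\}$. Given a $(k,A)$-set $S$, move each point of a $2^{-j}$-net of $S$ to a nearest point of $G_j$, and call the result $H_j$. Then $\#H_j\le A2^{jk}$, the set $H_j$ lies within $2^{-j}$ of $S$, and $S$ lies within $2^{1-j}$ of $H_j$.

Thus $H_{j+1}$ lies within $5\cdot2^{-j-1}$ of $H_j$. Put $q=A2^{(j+1)k}$. Given $H_j$, the set $H_{j+1}$ consists of at most $q$ points among at most $11^dq$ candidates, which leaves at most $(11^de)^q$ choices. If $2^{-J}\le t<2^{1-J}$, there are therefore at most $\exp(Cdt^{-k})$ possible sets $H_J$. For each of them, choose one $(k,A)$-set producing it, and put a $t$-net of that set in $\mathcal C_t$. □

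**Proof of Proposition 2.** If $\sigma\ge1$, take $a_i=0$. Assume $\sigma<1$, and write $Y_i=x_i+\sigma Z_i$.

*One scale.* Let $\sigma\le t<1$ and $\lambda=t^2/(16\sigma^2)$. For $F\in\mathcal C_t$, call $i$ *bad for $F$* if
$$2\sigma|\langle Z_i,x_i-a\rangle|>t^2+\tfrac12|x_i-a|^2\quad\text{for some }a\in F.$$
Since $F$ is a $\sigma$-separated $(k,A)$-set, this has probability at most
$$2e^{-2\lambda}\sum_{a\in F}e^{-|x_i-a|^2/(32\sigma^2)}\le Ce^{-2\lambda}.$$
Let $\Xi$ be the maximum over $F$ of the number of bad indices. By independence, $e^{\lambda\mathbb E\Xi}\le\#\mathcal C_t\,(1+Ce^{-\lambda})^n$. Hence
$$\mathbb E\,\Xi\le Cn\big[(\rho_1/t)^{k+2}+e^{-\lambda}\big].\tag{8}$$
If $i$ is not bad for $F$, and $a$ is a point of $F$ nearest to $Y_i$, then
$$\tfrac12|x_i-a|^2-t^2\le\operatorname{dist}(Y_i,F)^2-\sigma^2|Z_i|^2\le\tfrac32\operatorname{dist}(x_i,F)^2+t^2.\tag{9}$$

We select a set by pairwise comparisons, in the spirit of [1]. Let
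$$\Gamma(F,F')=\#\{i:\operatorname{dist}(Y_i,F)^2-\operatorname{dist}(Y_i,F')^2>26t^2\},$$
and let $\hat F$ minimize $\max_{F'}\Gamma(F,F')$. Let $a_i(t)$ be a point of $\hat F$ nearest to $Y_i$.

Choose $F_0\in\mathcal C_t$ such that $S$ lies within $4t$ of it. By (9), $\Gamma(F_0,F')\le2\Xi$ for all $F'$, and so $\Gamma(\hat F,F_0)\le2\Xi$. Discard the indices counted by $\Gamma(\hat F,F_0)$ and those which are bad for $\hat F$ or $F_0$. For the others, (9) gives $\frac12|x_i-a_i(t)|^2-t^2\le51t^2$. Thus
$$\#\{i:|x_i-a_i(t)|>11t\}\le4\Xi.\tag{10}$$

*All scales.* Let $t_j=2^j\sigma$, let $J$ be the first index with $t_J\ge1$, and put $a_i(t_J)=0$. Following Lepski's rule [14], set $a_i=a_i(t_j)$ for the smallest $j\in\{0,\dots,J\}$ such that
$$|a_i(t_l)-a_i(t_{l+1})|\le33t_l\quad\text{for all }j\le l<J.$$
There are at most $1+\sum_jAt_j^{-k}\le C\sigma^{-k}$ values.

Suppose that $|x_i-a_i(t_l)|\le11t_l$ for all $j\le l\le J$. Then the selected index is at most $j$, and $|x_i-a_i|\le11t_j+33\sum_{l<j}t_l\le44t_j$. Summing (8) and (10) over $l\ge j$ gives (7) for $t\ge44\sigma$. For smaller $t$ it is trivial. □

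Since $\max(p,2)<k+2$, integrating (7) gives
$$\frac1n\sum_i\mathbb E|x_i-a_i|^q\le C(\bar\sigma+r)^q,\qquad q\in\{2,p\}.\tag{11}$$
If $r\ge\bar\sigma$, the empirical measure of the $a_i$ has the required risk. **From now on $r<\bar\sigma$.** Then $m\ge1$, because for $\sigma\le1$ the inequality $\rho_1<\sigma$ means $d<m$. Hence $n\ge m\ge e^\Lambda/4$.

For each value $a$, let $I_a=\{i:a_i=a\}$ and $N_a=\#I_a$. Put $D=\lceil(\bar\sigma/r)^{k+2}\rceil$. Let $V_a$ be spanned by the $D$ leading eigenvectors of
$$\hat M_a=\sum_{i\in I_a}(Y_i'-a)(Y_i'-a)^t-N_a\sigma^2I_d,$$
with $V_a=\mathbb R^d$ if $D\ge d$. Let $r_i=\operatorname{dist}(x_i-a_i,V_{a_i})$.

**Proposition 3.** *One has $n^{-1}\sum_i\mathbb E\,r_i^p\le Cr^p$.*

**Proof of Proposition 3.** Condition on the first sample and fix $a$. Let $X$ and $E$ be the matrices with rows $x_i-a$ and $Y_i'-x_i$, $i\in I_a$. Let $\Pi$ be the projection on the column space of $X$, which has rank at most $d$. Put
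$$\theta=2\|\Pi E\|^2+\|E^tE-N_a\sigma^2I_d\|.$$
An $N\times d$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G^tG-NI_d\|\le C(d+\sqrt{Nd})$ [19, Theorem 4.7.1]. Hence $\mathbb E\theta\le C\sigma^2(d+\sqrt{N_ad})$.

For a unit vector $u$ we have $2|\langle Xu,Eu\rangle|\le\frac12|Xu|^2+2\|\Pi E\|^2$. Therefore
$$\tfrac12X^tX-\theta I_d\preceq\hat M_a\preceq\tfrac32X^tX+\theta I_d.$$
The $(D+1)$-th eigenvalue of $X^tX$ is at most its trace divided by $D$. So every unit vector $u\perp V_a$ satisfies
$$|Xu|^2\le\tau_a:=\frac3D\sum_{i\in I_a}|x_i-a|^2+4\theta.$$
Sum over the at most $C\bar\sigma^{-k}$ values of $a$. By (11) and the Cauchy–Schwarz inequality,
$$\frac1n\mathbb E\sum_a\tau_a\le C\Big(\frac{\bar\sigma^2}D+\frac{\sigma^2d}m+\sigma^2\sqrt{\frac dm}\Big)\le C\bar\sigma^{-k}\big(r^{k+2}+\rho_1^{k+2}+\rho_2^{k+2}\big).$$

Let $t\ge r$, $\gamma=(k+2-p)/(2k)$ and $R=\bar\sigma(t/r)^\gamma$. If $r_i>t$, then either $|x_i-a_i|\le R$ or $|x_i-a_i|>\max(R,t)$. We use Lemma 2 in each group for the first case, and (7) for the second:
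$$\frac1n\sum_i\mathbb P(r_i>t)\le C\big[(r/t)^{k+2-k\gamma}+e^{-c(t/r)^{2\gamma}}\big].$$
Since $k+2-k\gamma>p$, integration in $t$ ends the proof. □

It remains to deconvolve. We condition on the first two samples and use the third.

*The case $v\le1$.* Here $\bar\sigma=\sigma$ and $r\ge\rho_3\ge\sigma/(2\sqrt\Lambda)$, so that $D\le C\Lambda^C$. Let $P_a$ be the projection on $V_a$, and let $\nu_a$ be the empirical measure of the points $P_a(x_i-a)$, $i\in I_a$. We apply (4) to the observations $P_a(Y_i''-a)$, with
$$R=\sigma\sqrt\Lambda,\qquad T=\sqrt{\Lambda/2}\,/\sigma.$$
Our estimator is $\hat\mu_n=\sum_a(N_a/n)\,\hat\nu_a\star\delta_a$. By convexity,
$$W_p^p(\hat\mu_n,\mu_n)\le\frac Cn\sum_ir_i^p+C\sum_a\frac{N_a}nW_p^p(\hat\nu_a,\nu_a).$$
We bound the three terms of (4). First, $T^{-p}\le Cr^p$.

Next, use the set $\{0\}\cup((S-a)\cap B(0,R))$ in the definition of $\mathcal J_R$. By (7) and Proposition 3,
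$$\mathbb E\sum_a\frac{N_a}n\mathcal J_R(\nu_a)\le\frac Cn\sum_i\mathbb E\big[r_i^p+|x_i-a_i|^p\mathbf 1_{|x_i-a_i|>R}\big]\le C(r^p+\sigma^pe^{-c\Lambda})\le Cr^p.$$

Finally, $RT\le\Lambda$ and $\|1/\varphi\|_T\le e^{\Lambda/4}$. The $i$-th observation has conditional second moment at most $|x_i-a_i|^2+D\sigma^2$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_a\frac{N_a}n\Delta_a(T)\le CT\sigma e^{\Lambda/4}\sqrt{D/m}\le C\Lambda^Ce^{-\Lambda/4}.$$
The last term of (4) thus contributes at most $C\sigma^p\Lambda^Ce^{-\Lambda/4}\le Cr^p$.

*The case $v>1$.* Here $1\geq\bar\sigma>r\ge\rho_3\ge1/(2\Lambda)$. The space $V$ spanned by all the points $a$ and all the $V_a$ has dimension at most $C\Lambda^C$. Its projection $P$ satisfies $|x_i-Px_i|\le r_i$. Let $\nu$ be the empirical measure of the $Px_i$. By Proposition 3, both $W_p^p(\nu,\mu_n)$ and $\mathcal J_1(\nu)$ have mean at most $Cr^p$.

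We apply (5) to the $PY_i''$, with $T=1/(208\rho_3)$ and $T_0=\sqrt{\Lambda/2}/\sigma$. Then $T/T_0\le v$, so
$$(2+2T/T_0)^{13T}\le(1+v)^{26T}=e^{\Lambda/8}.$$
Since $T_0\le\Lambda$ and $\sigma T_0\le\sqrt\Lambda$,
$$\Delta(T_0)\le T_0e^{\Lambda/4}\sqrt{(1+\sigma^2\dim V)/n}\le C\Lambda^Ce^{-\Lambda/4}.$$
The risk is at most $C(r^p+\Lambda^Ce^{-\Lambda/8})\le Cr^p$. The upper bound of Theorem 1 is proved. □

### 2.5 Errors with an arbitrary distribution

**Proof of Theorem 2.** We may center the noise and assume $d\le n$. Put $r=(d/n)^{1/(2k+4)}+\log\log n/\log n$, and split the sample in two halves.

Let $\Sigma=\mathbb EX_1X_1^t$, and let $\mathcal U$ be a $(1/4)$-net of the unit sphere, so that $\#\mathcal U\le9^d$. For $u\in\mathcal U$, let $q(u)$ be the average over the first half of
$$\min\{\langle u,Y_i\rangle^2,\sqrt{n/d}\}-\mathbb E\langle u,\varepsilon_1\rangle^2.$$
As an estimator of $u^t\Sigma u$, it has bias at most $C\sqrt{d/n}$. The truncated variables have variance at most $C$ and are bounded by $\sqrt{n/d}$. Bernstein's inequality and a union bound give $\mathbb E\max_u|q(u)-u^t\Sigma u|\le C\sqrt{d/n}$.

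Let $\hat\Sigma$ minimize $\max_u|q(u)-u^tMu|$ over symmetric matrices $M$. As $\|M\|\le2\max_u|u^tMu|$ for these matrices, we get $\mathbb E\|\hat\Sigma-\Sigma\|\le C\sqrt{d/n}$.

Let $P$ be the projection on the span $V$ of the $D=\lceil r^{-k-2}\rceil$ leading eigenvectors of $\hat\Sigma$, with $V=\mathbb R^d$ if $D\geq d$. Every unit vector $u\perp V$ satisfies $u^t\Sigma u\le1/D+2\|\hat\Sigma-\Sigma\|$. By Lemma 2, $\mathbb E\,\mu\{|x-Px|>t\}\le C(r/t)^{k+2}$, whence
$$\mathbb E\int|x-Px|^p\mu(dx)\le Cr^p.\tag{12}$$

Apply (5) to the $PY_i$ of the second half, conditionally on the first half and on the $X_i$. Take $T_0=\beta^{-1/4}$, so that $|\varphi|\ge1-T_0^2\sqrt\beta/2=1/2$ on $B(0,T_0)$. Take $T=c\log n/\log\log n$, with $c$ so small that $(2+2T/T_0)^{13T}\le n^{1/4}$. Then $\Delta(T_0)\le C\sqrt{D/n}$ and $D\le C(\log n)^{C}$. The bound (12) controls both $\mathcal J_1$ and the projection error. With (6), the risk is at most $C(r^p+n^{-1/4}(\log n)^C+e_n)\le Cr^p$. □

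### 2.6 Errors with independent Laplace coordinates

For this noise, a function of a few coordinates is cheap to deconvolve, even at a fine scale. We therefore need a search which reads few coordinates. Put $\ell_d=\log\log(16d)$.

**Lemma 4.** *Let $S$ be a $(k,2A)$-set and $B$ a ball of radius $s$. There is a set $I$ of at most $C\ell_d$ coordinates such that, for $x,x'\in S\cap B$,*
$$|x-x'|\ge s/2\quad\Longrightarrow\quad\max_{l\in I}|x_l-x'_l|\ge s/(16\sqrt d).$$

**Proof of Lemma 4.** Take $s=1$, and let $U$ be the set of these differences $x-x'$ of norm at least $1/2$. Let $t_0=\min(8^{-8},1/(8A))$. For $t\le t_0$, a $t$-separated subset of $U$ has at most $(2A)^2(4/t)^{2k}\le t^{-4k}$ points. In particular, it suffices to treat $U'=U\cap B(u,t_0)$ for one $u\in U$.

Put $t_j=t_0^{2^j}$, and let $J\ge1$ be the first index with $t_J\le1/(32\sqrt d)$. Then $J\le C\ell_d$. Let $U_j$ be a $t_j$-net of $U'$, with $U_0=\{u\}$. Give each $w\in U_{j+1}$ a parent $w^-\in U_j$ at distance at most $t_j$.

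Draw $q=\lceil4(8k+1)J\rceil$ independent coordinates, $l$ having probability $u_l^2/|u|^2$. Call a draw $l$ *bad for* $w\in U_{j+1}$ if $|w_l-w_l^-|>\sqrt{t_j}\,|u_l|$. This has probability at most $4t_j$. Let $m_j=8k+1+2^{-j}q/8$. The probability that some $w\in U_{j+1}$ has at least $m_j$ bad draws is at most
$$t_j^{-8k}\,8^q\,t_j^{m_j}=t_j\,8^q\,t_0^{q/8}\le t_j.$$
Call a draw *small* if $|u_l|<|u|/(2\sqrt d)$. This has probability at most $1/4$, so with probability at least $1/2$ fewer than $q/2$ draws are small.

Since $\sum_jt_j<1/2$, some realization has fewer than $q/2$ small draws, and fewer than $m_j$ bad draws for each $j<J$ and each $w\in U_{j+1}$. Given $w\in U'$, consider a nearest point of $U_J$ and its ancestors. As $\sum_{j<J}m_j\le q/2$, some draw $l$ is neither small nor bad for any of them. For this draw,
$$|w_l|\ge|u_l|\Big(1-\sum_j\sqrt{t_j}\Big)-t_J\ge\frac1{8\sqrt d}-\frac1{32\sqrt d}\ge\frac1{16\sqrt d}.\qquad□$$

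**Proof of the upper bound of Theorem 3.** Let $J\ge1$, $h=2^{-J}/(32\sqrt d)$ and $q=\min(d,CJ\ell_d)$. Fix a smooth function $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Let $\mathcal F$ be the family of functions
$$f_{I,\alpha}(x)=\prod_{l\in I}\psi(x_l/h-\alpha_l),\qquad\#I\le q,\quad\alpha\in\mathbb Z^I,\quad|\alpha_l|\le1+1/h.$$
We claim that for $\mu,\nu\in\mathcal M$,
$$W_p^p(\mu,\nu)\le C2^{-Jp}+C\sum_{f\in\mathcal F}|\mu(f)-\nu(f)|.\tag{13}$$

Let $S$ be the union of the two supports. Round the coordinates of $x\in S$ independently, setting $\tilde x_l=jh$ with probability $\psi(x_l/h-j)$. Then $|\tilde x_l-x_l|\le h$.

Start from $z_0=0$, and suppose that $x\in B(z_j,2^{-j})$ with $j<J$. Read $\tilde x$ on the coordinates which Lemma 4 associates with this ball. Using only the values read, choose $z_{j+1}\in S\cap B(z_j,2^{-j})$ which matches them up to $h$. Such a point exists, since $x$ is one. As $2h<2^{-j}/(16\sqrt d)$, Lemma 4 gives $|x-z_{j+1}|<2^{-j-1}$.

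The search reads at most $q$ coordinates and ends within $2^{-J}$ of $x$. Each possible run is an event $\{\tilde x_I=h\alpha\}$, which has probability $f_{I,\alpha}(x)$. Inequality (13) follows as in Proposition 1.

Now put $g_{l,j}=(1-\partial^2)^{\beta_l}[\psi(\cdot/h-j)]$. Then $\mathbb Eg_{l,j}(t+\varepsilon_{1,l})=\psi(t/h-j)$ and $|g_{l,j}|\le Ch^{-2\beta}$. By independence of the coordinates of the noise,
$$\hat f=\frac1n\sum_i\prod_{l\in I}g_{l,\alpha_l}(Y_{i,l})$$
is unbiased for $\mu(f)$, where $f=f_{I,\alpha}$. Let $\hat\mu_n$ minimize $\sum_f|\hat f-\nu(f)|$ over $\nu\in\mathcal M$, up to $n^{-1/2}$. Since $\#\mathcal F\le(Cd/h)^q$, (13) gives
$$\mathbb EW_p^p(\hat\mu_n,\mu)\le C2^{-Jp}+Cn^{-1/2}\exp\{C\min(d,J\ell_d)(J+\log d)\}.$$

Let $H=(\log n)/d+\sqrt{(\log n)/\ell_d}$ and $J=\lfloor\kappa H\rfloor$, with $\kappa\le1$. Considering which term of $H$ is larger, we find $\min(d,J\ell_d)\le4(\log n)/H$. We may assume that $n$ exceeds a constant depending on $\kappa$. The condition on $d$ then ensures $J\ge1$ and $\log d\le\kappa H$. The exponential is at most $n^{8C\kappa}\le n^{1/4}$ for $\kappa$ small. Since $H\le2\log n$, the risk is at most $Ce^{-cH}$. □

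### 2.7 Examples of rates of convergence

We take $p=2$, the case used in geometric inference.

**Case 1: fixed dimension and fixed noise.** With $k=d$, the class $\mathcal M$ contains all probability measures on $B(0,1)$. For Gaussian noise, the bound $C/\log n$ of [3] is replaced by the exact order $(\log\log n/\log n)^2$. By Theorem 2, this upper bound needs no symmetry, no independence of the coordinates, and no condition on the zeros of $\mu_\varepsilon^*$.

**Case 2: Gaussian noise of fixed level, growing dimension.** Here
$$\mathcal R\asymp\min\Big\{1,\ \Big(\frac dn\Big)^{\frac1{k+2}}+\Big(\frac{\log\log n}{\log n}\Big)^2\Big\}.$$
Uniformly consistent estimation is possible if and only if $d=o(n)$. Up to constants, Gaussian noise is the worst of the noises of Theorem 2.

**Case 3: small Gaussian noise.** For $\sigma\le1$ we have $\rho_1=\sigma(d/m)^{1/(k+2)}$ and $\rho_2=\sigma(d/m)^{1/(2k+4)}$, while $\rho_3$ is of order $\sigma/\sqrt\Lambda$ as long as $v\le1$. The error $\rho_1+\rho_2+\rho_3$ due to the noise is $o(\sigma)$ if and only if $d=o(n\sigma^k)$.

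**Case 4: Laplace noise.** The rate $n^{-2/(5d+4)}$ of [3] does not tend to zero when $d\ge\log n$. Theorem 3 shows that the risk is $n^{-\Theta(1/d)}$ for $d\le\sqrt{\log n}$, even if $k=1$. It then stays at $\exp(-(\log n)^{1/2+o(1)})$, at least up to $d=\exp((\log n)^{1/3})$. Theorem 2 gives consistency for all $d=o(n)$. We do not identify the constant in the exponent, so Theorem 3 does not sharpen the known upper bounds for fixed $d$.

## 3 Lower bounds

Since $\mathbb EW_p^p\ge(\mathbb EW_1)^p$, we work with $W_1$ except in Section 3.2. Sections 3.2 to 3.4 prove the lower bound of Theorem 1, and Section 3.5 that of Theorem 3.

### 3.1 A family of supports

Let $b=\lceil k\rceil$ and $\lambda=2^{-b/k}\le1/2$. Start from the cube $[0,1/(2\sqrt b)]^b\subset\mathbb R^b\subset\mathbb R^d$, and repeatedly replace each cube by its $2^b$ corner cubes of ratio $\lambda$. The natural measure on the limit set $K$ gives mass of order $R^k$ to every ball of radius $R\le1$ centered on $K$. Hence $K$ is a $(k,C)$-set, and a $t$-net $G_t$ of $K$ satisfies
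$$\#(G_t\cap B(z,R))\ge c(R/t)^k,\qquad z\in G_t,\quad t\le R\le1.\tag{14}$$
In this subsection the constants depend on $k$ only.

Attach to each $z\in G_t$ a segment centered at $z$, of half-length at most $t$ and of any direction. *The union is a $(k,A_0(k))$-set.* Indeed, consider $r$-separated points of it in a ball of radius $R\geq r$.

- If $r\ge4t$, their centers are distinct and $(r/2)$-separated, in a ball of radius $2R$.
- If $r<4t$, at most $C(1+R/t)^k$ segments meet the ball, and each contains at most $1+2\min(R,t)/r$ of the points.

As $k\ge1$, both counts are at most $C(R/r)^k$.

### 3.2 The sampling term

We may give the estimator the $X_i$ themselves. Let $G\subset K$ consist of the lowest corners of the $M=2^{bJ}$ cubes of generation $J\geq1$, where $M\le2^bn$. Draw $\mu$ uniformly in the simplex of probability measures on $G$. Projecting an estimator on $G$ at most doubles its $W_p$ error, so we assume that it is carried by $G$.

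Let $Q\subset G$ have $qM$ points, with $1/M\le q\le1/2$. Let $w=\mu(Q)$, let $N$ be the number of $X_i$ in $Q$, and let $w'$ be an independent draw from the posterior law of $w$. The law of $w$ is Beta$(qM,(1-q)M)$, so
$$\mathbb E(w-w')^2=\frac{2q(1-q)M}{(M+1)(M+n)}\ge\frac{cq}n,$$
$$\mathbb E(w-w')^4\le16\,\mathbb E\Big(w-\frac Nn\Big)^4\le16\,\mathbb E\Big(\frac{3w^2}{n^2}+\frac w{n^3}\Big)\le\frac{Cq^2}{n^2}.$$
By Hölder's inequality,
$$\mathbb E|\hat\mu_n(Q)-\mu(Q)|\ge\tfrac12\mathbb E|w-w'|\ge c\sqrt{q/n}.\tag{15}$$
The points of $G$ are at mutual distances at least $cM^{-1/k}$. Summing (15) over singletons gives $\mathcal R\ge cM^{-p/k}\sqrt{M/n}$. With $J=1$, and with $M$ of order $n$, we get
$$\mathcal R\ge c\max(n^{-1/2},n^{-p/k}).\tag{16}$$

If $k=2p<d$, make the same construction with $b=\lfloor k\rfloor+1$. Now $\lambda<1/2$, and the cubes of generation $j$ are at mutual distances at least $c\lambda^j$. For $x,y\in G$, the cost $|x-y|^p$ is thus at least $c\sum\lambda^{jp}$, the sum being over the generations $j\le J$ that separate $x$ from $y$. Therefore
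$$W_p^p(\hat\mu_n,\mu)\ge c\sum_{j=1}^J\lambda^{jp}\sum_{Q\text{ of generation }j}|\hat\mu_n(Q)-\mu(Q)|.$$
By (15), each generation contributes at least $c\lambda^{jp}2^{bj/2}n^{-1/2}=cn^{-1/2}$. Hence $\mathcal R\ge cn^{-1/2}\log n$.

### 3.3 The deconvolution term

We use moment matching, as in [21], at many places at once. Let $\ell=\min(v,1)/16$ and $L=\lceil C_1\Lambda/\log(2+v)\rceil$, with $C_1$ large. Let $U$ be uniform on $\{1,\dots,L\}$, and for $j\in\{0,1\}$ let $\nu_j$ be the law of $\ell\cos((2U+j)\pi/L)$.

These two laws have the same moments of order less than $L$. Their supports interlace, with gaps of order $\ell/L$ in the middle of $[-\ell,\ell]$. Hence
$$g:=\int\operatorname{dist}(t,\operatorname{supp}\nu_0)\,\nu_1(dt)\ge c\ell/L\ge c\min(1,\rho_3).$$

For $C_1$ large, $e\ell^2/(\sigma^2L)\le e\min(1,v^{-2})\log(2+v)/C_1\le1/(2+v)$. Let $\gamma_\sigma=N(0,\sigma^2)$, and expand the density of $\nu_j\star\gamma_\sigma$ with respect to $\gamma_\sigma$ in Hermite polynomials. The Cauchy–Schwarz inequality gives
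$$\mathrm{TV}(\nu_0\star\gamma_\sigma,\nu_1\star\gamma_\sigma)\le\Big(\sum_{i\ge L}\frac{(\ell/\sigma)^{2i}}{i!}\Big)^{1/2}\le\Big(\frac{e\ell^2}{\sigma^2L}\Big)^{L/2}\le e^{-C_1\Lambda/2}.$$

Place $\nu_0,\nu_1$ on the first axis. Let $G=G_{8\ell}$ and $M=\#G$. For $\theta\in\{0,1\}^G$, the measure $\mu_\theta=M^{-1}\sum_z\delta_z\star\nu_{\theta_z}$ belongs to $\mathcal M$. By (14), $n/M\le Cm\Lambda^{k/2}\le e^{C\Lambda}$. Changing one coordinate of $\theta$ thus changes the law of the sample by at most $(n/M)e^{-C_1\Lambda/2}\le1/2$ in total variation.

The functions
$$f_z(x)=\min\{\operatorname{dist}(x-z,\operatorname{supp}\nu_0),\ (3\ell-|x-z|)_+\}$$
are 1-Lipschitz, have disjoint supports, and satisfy $\mu_\theta(f_z)=\theta_zg/M$. Hence $W_1(\hat\mu_n,\mu_\theta)\ge\sum_z|\hat\mu_n(f_z)-\theta_zg/M|$. For uniform $\theta$, Assouad's argument [18] shows that each term has mean at least $g/(4M)$. We obtain
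$$\mathcal R\ge c\min(1,\rho_3)^p.\tag{17}$$

### 3.4 The terms due to the ambient dimension

Suppose first that $d'=d-b\ge100$. Let $r\le1/2$ and $M=\#G_r\ge cr^{-k}$. Draw independent vectors $u_z$, $z\in G_r$, uniformly in $\{\pm1/\sqrt{d'}\}^{d'}$, and put
$$\mu_u=\frac1{2M}\sum_{z\in G_r}\big(\delta_{(z,ru_z)}+\delta_{(z,-ru_z)}\big)\in\mathcal M.$$

If $|\langle u_z,u_z'\rangle|\le1/2$, the two atoms of $\mu_u$ above $z$ are at distance at least $r$ from the support of $\mu_{u'}$. For fixed $u'$, Hoeffding's inequality then gives
$$\mathbb P\big(W_1(\mu_u,\mu_{u'})<r/2\big)\le2^M(2e^{-d'/8})^{M/2}\le e^{-Md'/32}.$$
So every open $W_1$-ball of radius $r/4$ has prior mass at most $e^{-Md'/32}$. Let $\mathcal I$ be the mutual information between $u$ and the sample. Fano's inequality, in the form of [9], gives
$$\mathbb P\big(W_1(\hat\mu_n,\mu_u)<r/4\big)\le\frac{\mathcal I+\log2}{Md'/32}.$$
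Consequently
$$\mathcal I\le Md'/100\quad\Longrightarrow\quad\mathcal R\ge cr^p.\tag{18}$$
Let $P_u$ be the law of one observation, and let $P_0$ be the law obtained by setting all $u_z=0$. Then $\mathcal I\le n\,\mathbb E\,\mathrm{KL}(P_u,P_0)$.

*The term $\rho_1$.* By convexity, $\mathcal I\le nr^2/(2\sigma^2)$. Thus (18) applies with $r=\kappa\min(1,\rho_1)$ for a small constant $\kappa$, and
$$\mathcal R\ge c\min(1,\rho_1)^p.\tag{19}$$

*The term $\rho_2$.* Let $r\le\bar\sigma$. Let $\phi_z$ be the density of $N(z,\sigma^2I_b)$, and put $p_0=M^{-1}\sum_z\phi_z$ and $\pi_z=\phi_z/(Mp_0)$. Integrating over the last $d'$ coordinates gives
$$\mathrm{KL}(P_u,P_0)\le\chi^2(P_u,P_0)=\sum_{z,z'}\Big(\cosh\frac{r^2\langle u_z,u_{z'}\rangle}{\sigma^2}-1\Big)\int\pi_z\pi_{z'}p_0.$$
We have $\cosh t-1\le t^2$ on $[-1,1]$, and $\mathbb E\langle u_z,u_{z'}\rangle^2=1/d'$ for $z\ne z'$. The off-diagonal terms therefore have total mean at most $(r/\sigma)^4/d'$.

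For a diagonal term, let $z'$ range over the $N\ge c(\bar\sigma/r)^k$ points of $G_r\cap B(z,\bar\sigma)$. The inequality between harmonic and arithmetic means gives
$$M\int\pi_z^2p_0\le\frac1{N^2}\sum_{z'}\int\frac{\phi_z^2}{\phi_{z'}}=\frac1{N^2}\sum_{z'}e^{|z-z'|^2/\sigma^2}\le\frac eN.$$
Thus $\mathcal I\le Cn(r/\sigma)^4[(r/\bar\sigma)^k+1/d]$.

Put $\rho=\min(\bar\sigma,\rho_2)$, $s=\rho/\bar\sigma\le1$ and $r=\kappa\rho$. If $d\ge(b+100)s^{-k}$, then $d'\geq100$ and
$$\mathcal I\le C\kappa^4n(\rho/\sigma)^4s^k\le C\kappa^4\rho^{-k}d.$$
For $\kappa$ small, (18) yields
$$\mathcal R\ge c\min(\bar\sigma,\rho_2)^p.\tag{20}$$

*Small dimensions.* If $d<(b+100)s^{-k}$, then (20) follows from (17). Indeed $s^{2k+4}\le(\sigma/\bar\sigma)^4d/m$, so that $s^{3k+4}\le C(\sigma/\bar\sigma)^4/m$. There are two cases.

- If $(\sigma/\bar\sigma)^4\le\sqrt{e+m}$, this and $s\le1$ give $s\le C/\Lambda$, whereas $\rho_3\ge\bar\sigma/(2\Lambda)$.
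- Otherwise $\sigma\ge e^{\Lambda/8}$, and $\rho_3\ge1/8$.

So (20) holds for all $d$.

We now extend (19) to $d'<100$. If $\sigma\ge1$ or $\rho_1\le\sigma$, then $\min(1,\rho_1)\le\min(\bar\sigma,\rho_2)$, and (20) applies. Otherwise $\rho_1\le(d/n)^{1/k}\le Cn^{-1/k}$, and (16) applies.

Finally, if $\sigma<1$ and $\rho_2>\sigma$, the identity $\rho_2^2=\sigma\rho_1$ shows that $\rho_2<\rho_1$. Hence (19) and (20) give $\mathcal R\ge c\min(1,\rho_1+\rho_2)^p$. With (17) and Section 3.2, this completes the proof of Theorem 1. □

### 3.5 Laplace errors

Let $J=\min(d,\lceil\sqrt{\log n}\rceil)$ and $h=(2n)^{-1/J}$. Consider
$$S=\prod_{j=1}^J\{0,h2^{-j}\}\subset\mathbb R^J\subset\mathbb R^d.$$
Two points which first differ at coordinate $j$ are at a distance between $h2^{-j}$ and $h2^{1-j}$. So $r$-separated points in a ball of radius $R$ are distinguished by the coordinates with $r/2<h2^{-j}\le2R$. It follows that $S$ is a $(1,8)$-set, and hence a $(k,A)$-set.

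Let $\mu_+$ and $\mu_-$ be uniform on the points of $S$ having an even, respectively odd, number of nonzero coordinates. Then $W_1(\mu_+,\mu_-)\ge h2^{-J}$, and
$$\mu_+-\mu_-=2^{1-J}\bigotimes_{j\le J}(\delta_0-\delta_{h2^{-j}}).$$
Translating the Laplace density by $t$ changes it by at most $|t|$ in $L^1$, and the same holds for its convolution powers. Hence $\mathrm{TV}(\mu_+\star\mu_\varepsilon,\mu_-\star\mu_\varepsilon)\le h^J=1/(2n)$. Le Cam's two-point bound [18] gives $\mathcal R\ge c(h2^{-J})^p$, which is the lower bound of Theorem 3. □
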